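# Is Brownian motion present? Short proofs for the two tests of Aït-Sahalia and Jacod

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aït-Sahalia and Jacod constructed two tests for deciding whether a discretely observed semimartingale has a continuous martingale part. We give a short, self-contained proof of their six theorems: two laws of large numbers, two stable central limit theorems, and the level and power of both tests. No limit theorem for discretized processes is assumed. The proof also removes two hypotheses from the test whose null is a pure jump process, so that a single cutoff sequence is valid for every degree of jump activity.

## 1. Introduction

This paper revisits the problem of deciding, from one path sampled on a fine grid over a fixed time interval, whether an Itô semimartingale has a Brownian component. Aït-Sahalia and Jacod [2] solved it with two ratio statistics, one for each choice of the null hypothesis. The first compares truncated power variations at two frequencies. The second compares truncated quadratic variations, and counts of large increments, at two cutoff levels.

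Their proof consists of seven lemmas and two propositions, which rest in turn on four other works. Power variations are handled by the law of large numbers of [9] and the central limit theorem of [10]. Truncated variations of the jump part are handled by the estimates of [3]. The counts are handled by the central limit theorem of [1], from which a joint limit is recovered by a subsequence argument. The general theory is set out in the books [4] and [11]. Other tests have since appeared [8, 12, 14], but we know of no shorter derivation of the original two.

The proof below replaces both those lemmas and the results they import. It uses only basic stochastic calculus, and it is shorter for three reasons.

First, counts and truncated variations are sums of a piecewise smooth function of the rescaled increments. One application of Itô's formula and one pointwise inequality compare any such sum with the same sum over the jumps. We never sort the sampling intervals by the number of large jumps they contain.

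Second, each statistic reduces to a scalar sum for a function that is centered under the local limit law. No multivariate limit theorem is needed, and neither is a rate for Riemann sums of the volatility. For the first central limit theorem, truncation is removed by a Lipschitz bound.

Third, both stable limits follow from the weak convergence in $L^2$ of a bounded exponential martingale. This takes a few lines to check in each case.

Several ingredients are borrowed. Itô's formula for the defect $\phi(x+y)-\phi(x)-\phi(y)$ is used with a fixed function in [9, 11]. Smooth substitutes for jump counts appear in [7, 13], and Mies [17] expands their moments through the generator in a Markov setting. A thin band around the cutoff already occurs in [2]. The uniform negligibility of Brownian increments is the basis of Mancini's threshold method [15]. The parity argument in Section 4.4 is that of [6, 9], and Lemma 1 is the device of McLeish [16] and Aldous and Eagleson [5]. What we add is inequality (9), which makes the Itô argument work for discontinuous functions at a shrinking scale, and the short route to the theorems that results.

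Section 2 gives the assumptions and Section 3 states the theorems, numbered as in [2]. All proofs are in Section 4.

## 2. The model

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let
$$
X_t=X_0+\int_0^tb_s\,ds+X^c_t+(x1_{\{|x|\le1\}})*(\mu-\nu)_t+(x1_{\{|x|>1\}})*\mu_t,\qquad X^c_t=\int_0^t\sigma_s\,dW_s. \tag{1}
$$
Here $W$ is a Brownian motion, $b$ and $\sigma$ are optional, and $\mu$ is the jump measure of $X$, with compensator $\nu(dt,dx)=dt\,F_t(dx)$. The star denotes integration over $(0,t]\times\mathbb R$. Put $\overline F_t(v)=F_t(\{|x|>v\})$.

**Assumption 1.** The process $b$ is locally bounded and $\sigma$ is càdlàg. There are constants $0\le\beta'<\beta<2$, a locally bounded process $L$ and a predictable process $A$ with $0\le A\le L$, such that
$$
|\overline F_t(v)-A_tv^{-\beta}|\le L_tv^{-\beta'},\qquad 0<v\le1. \tag{2}
$$

This is weaker than Assumption 1 of [2]. There $F_t=F'_t+F''_t$, where $F'_t$ has density
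$$
\beta a_t^\pm\big(1+|x|^{\beta-\beta'}f(t,x)\big)|x|^{-1-\beta}\quad\text{on }\{0<\pm x\le z_t^\pm\},
$$
with $1/L_t\le z_t^\pm\le1$, $|f|\le L_t$ and $A_t=a_t^++a_t^-\le L_t$. Moreover $\int(|x|^{\beta''}\wedge1)F''_t(dx)\le L_t$ for some $\beta''\le\beta'$. The left side of (2) is then at most
$$
L_t^3+\beta L_t^2\int_v^1x^{-1-\beta'}dx+L_tv^{-\beta''}.
$$
So (2) holds with a larger $L$. If $\beta'=0$, we first replace it by a small positive number, which affects no statement below.

**Assumption 2.** Assumption 1 holds with $\beta<1$, and
$$
\sigma_t=\sigma_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\widetilde M_t+\sum_{s\le t}\Delta\sigma_s1_{\{|\Delta\sigma_s|>1\}}, \tag{3}
$$
where $\widetilde M$ is a local martingale orthogonal to $W$. The compensator of $[\widetilde M,\widetilde M]_t+\sum_{s\le t}1_{\{|\Delta\sigma_s|>1\}}$ has a locally bounded Lebesgue density, and $\tilde b$ is locally bounded. The processes $\tilde\sigma_t$ and $b'_t=b_t-\int x1_{\{|x|\le1\}}F_t(dx)$ are càdlàg.

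The conditions added here are those of Assumption 2 of [2].

## 3. The two tests

### 3.1. The hypotheses and the building blocks

Fix $T>0$ and let $\overline A_T=\int_0^TA_s\,ds$. The hypotheses are formed from the events
$$
\Omega_T^W=\Big\{\int_0^T\sigma_s^2ds>0\Big\},\qquad \Omega_T^{noW}=\Omega\setminus\Omega_T^W,\qquad \Omega_T^{i\beta}=\{\overline A_T>0\}.
$$
Critical regions $C_n$ have *asymptotic level* $a$ if $\mathbb P(C_n\mid E)\to a$ for every event $E$ of positive probability contained in the null. They have *asymptotic power* 1 if $\mathbb P(C_n\mid E)\to1$ for every such event contained in the alternative. We write $z_a$ for the upper $a$-quantile of $\mathcal N(0,1)$.

The mesh $\Delta_n$ tends to 0, and $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. The index $i$ always runs from 1 to $[T/\Delta_n]$. Set
$$
B(q,v,\Delta_n)=\sum_i|\Delta_i^nX|^q1_{\{|\Delta_i^nX|\le v\}},\qquad U(v,\Delta_n)=\sum_i1_{\{|\Delta_i^nX|>v\}}.
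$$
Throughout, the cutoffs $u_n$ satisfy
$$
u_n/\Delta_n^{\rho_-}\to0,\qquad u_n/\Delta_n^{\rho_+}\to\infty,\qquad\text{where }0\le\rho_-<\rho_+<\tfrac12. \tag{4}
$$

For a random variable $\Sigma\ge0$, we say that $\zeta_n\to\mathcal N(0,\Sigma)$ *stably on* $\Omega_0$ if
$$
\mathbb E(He^{\mathrm i\lambda\zeta_n})\to\mathbb E(He^{-\lambda^2\Sigma/2})
$$
for all real $\lambda$ and all bounded variables $H$ vanishing outside $\Omega_0$. When no set is named, $\Omega_0=\Omega$. If also $\alpha_n\to\alpha$ in probability on $\Omega_0$, then $\alpha_n\zeta_n\to\mathcal N(0,\alpha^2\Sigma)$ stably on $\Omega_0$ (see [5]). Ratios and square roots may be given any value where they are undefined.

### 3.2. The null hypothesis that Brownian motion is present

Fix $p\in(1,2)$ and an integer $k\ge2$. For independent standard normal variables $\xi,\xi'$, let $m_q=\mathbb E|\xi|^q$ and $m_{k,p}=\mathbb E(|\xi|^p|\xi+\sqrt{k-1}\,\xi'|^p)$. Define
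$$
N(p,k)=\frac{k^{2-p}}{m_{2p}}\Big((1+k)m_{2p}+(k-1)m_p^2-2k^{1-p/2}m_{k,p}\Big),
$$
$$
S_n=\frac{B(p,u_n,\Delta_n)}{B(p,u_n,k\Delta_n)},\qquad V_n=N(p,k)\frac{B(2p,u_n,\Delta_n)}{B(p,u_n,\Delta_n)^2}.
$$

**Theorem 1.** *Under Assumption 1, $S_n\to k^{1-p/2}$ in probability on $\Omega_T^W$. If also $p>\beta$ and $\rho_+\le\frac{p-1}p$, then $S_n\to1$ in probability on $\Omega_T^{noW}\cap\Omega_T^{i\beta}$.*

**Theorem 2.** *If Assumption 2 holds and $\rho_-\ge\frac{p-1}{2p-2\beta}$, then $(S_n-k^{1-p/2})/\sqrt{V_n}\to\mathcal N(0,1)$ stably on $\Omega_T^W$.*

**Theorem 3.** *Add $\rho_+\le\frac{p-1}p$ to the hypotheses of Theorem 2. Then the regions $\{S_n<k^{1-p/2}-z_a\sqrt{V_n}\}$ have asymptotic level $a$ and power 1 for testing $\Omega_T^W$ against $\Omega_T^{noW}\cap\Omega_T^{i\beta}$.*

### 3.3. The null hypothesis that Brownian motion is absent

Fix $\gamma>1$ and define
$$
S'_n=\frac{B(2,\gamma u_n,\Delta_n)\,U(u_n,\Delta_n)}{B(2,u_n,\Delta_n)\,U(\gamma u_n,\Delta_n)},\qquad V'_n=\gamma^4\Big(\Gamma_n(u_n)+\Big(1-\frac2{\gamma^2}\Big)\Gamma_n(\gamma u_n)\Big),
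$$
where
$$
\Gamma_n(v)=\frac{B(4,v,\Delta_n)}{B(2,v,\Delta_n)^2}+\frac1{U(v,\Delta_n)}.
$$

**Theorem 4.** *Under Assumption 1, $S'_n$ converges in probability to $\gamma^2$ on $\Omega_T^{noW}\cap\Omega_T^{i\beta}$, and to $\gamma^\beta$ on $\Omega_T^W\cap\Omega_T^{i\beta}$.*

**Theorem 5.** *If Assumption 1 holds with $\beta'<\beta/2$, and $\rho_+\le\frac1{2+\beta}\wedge\frac2{5\beta}$, then $(S'_n-\gamma^2)/\sqrt{V'_n}\to\mathcal N(0,1)$ stably on $\Omega_T^{noW}\cap\Omega_T^{i\beta}$.*

**Theorem 6.** *Under the hypotheses of Theorem 5, the regions $\{S'_n<\gamma^2-z_a\sqrt{V'_n}\}$ have asymptotic level $a$ and power 1 for testing $\Omega_T^{noW}\cap\Omega_T^{i\beta}$ against $\Omega_T^W\cap\Omega_T^{i\beta}$.*

**Remark 1.** In [2], Theorems 5 and 6 also require $\beta''<\frac\beta{2+\beta}$ and $\rho_+<\frac{2-\beta}{3\beta}$. The last bound vanishes as $\beta\to2$, so choosing a cutoff there requires a known bound $\beta\le\beta_0<2$. Here $u_n=\alpha\Delta_n^{1/5}$ is admissible for all $\alpha>0$ and all $\beta\in(0,2)$. We do not claim that the convergence is uniform in $\beta$.

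## 4. Technical results

We write $u=u_n$ and take $n$ large. The letter $K$ denotes a constant independent of $n$, $\omega$ and time. Condition (4) is unchanged when $u_n$ or $\Delta_n$ is multiplied by a constant, so every result below also applies to $\gamma u_n$ and to $k\Delta_n$.

It suffices to prove the theorems for models that agree with $X$ before stopping times $\tau_m\uparrow\infty$. By stopping, we may therefore assume that $b$, $\sigma$ and $L$ are bounded. Under Assumption 2 we may also assume that
$$
\sigma_t=\sigma_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\widetilde M_t,\qquad |\tilde b|,|\tilde\sigma|\le K,\qquad d\langle\widetilde M\rangle_t\le K\,dt. \tag{5}
$$
Indeed, if $|\sigma|\le m$ before $\tau_m$, jumps of $\sigma$ larger than $2m$ can be deleted from (3). The compensated sum of those with size in $(1,2m]$ is orthogonal to $W$ and is absorbed in $\widetilde M$. Its compensator is absorbed in the drift.

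We use Itô's formula, the isometries for stochastic integrals, and the Burkholder–Davis–Gundy (BDG) inequalities. We also use Itô's representation theorem in the following form. If $\mathcal H_t$ is generated by $\mathcal F_t$ and the whole path of $W$, then every $H\in L^2(\mathcal H_t)$ equals $\mathbb E(H\mid\mathcal F_t)$ plus a square-integrable stochastic integral against $W$ over $(t,\infty)$.

Both central limit theorems will come from the next lemma.

**Lemma 1.** *Suppose that for each real $\lambda$ we can write $e^{\mathrm i\lambda\zeta_n}=\mathcal E_nG_n$, where the $\mathcal E_n$ are uniformly bounded, $\mathcal E_n\to1$ weakly in $L^2$, and $G_n\to e^{-\lambda^2\Sigma/2}$ in $L^1$. Then $\zeta_n\to\mathcal N(0,\Sigma)$ stably.*

*Proof.* For bounded $H$,
$$
\mathbb E(He^{\mathrm i\lambda\zeta_n})=\mathbb E(He^{-\lambda^2\Sigma/2}\mathcal E_n)+o(1)\to\mathbb E(He^{-\lambda^2\Sigma/2}).\qquad\square
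$$

### 4.1. Increments versus jumps

Let $Z=X-X^c$. For $v\in(0,1]$, put $b_t^v=b_t-\int x1_{\{v<|x|\le1\}}F_t(dx)$, so that
$$
Z_t=X_0+\int_0^tb_s^v\,ds+(x1_{\{|x|\le v\}})*(\mu-\nu)_t+(x1_{\{|x|>v\}})*\mu_t. \tag{6}
$$
We have
$$
\overline F_t(v)\le Kv^{-\beta},\qquad \int(|x|\wedge v)^qF_t(dx)\le Kv^{q-\beta},\qquad |b_t^v|\le Kv^{-\beta(q-1)/q}. \tag{7}
$$
The first bound comes from (2). The second holds for $q>\beta$, by integrating the first. The third holds for $q>1\vee\beta$, by Hölder's inequality and the first two.

**Lemma 2.** *If $1\vee\beta<q\le2$, $v\in(0,1]$ and $s^{q-1}\le v^q$, then*
$$
\mathbb E\big((|Z_{t+s}-Z_t|\wedge v)^q\big)\le Ksv^{q-\beta}.
$$

*Proof.* Treat the three terms of (6) separately, using (7). The drift contributes at most $Ks^qv^{-\beta(q-1)}\le Ksv^{q-\beta}$. By BDG and $q\le2$, the martingale contributes at most $K$ times the expected sum of the $q$th powers of its absolute jumps, hence at most $Ksv^{q-\beta}$. The last term is constant on $[t,t+s]$ outside an event of probability at most $Ksv^{-\beta}$, on which it contributes at most $v^q$. $\square$

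Let $\mathcal G$ be the algebra of even functions $g$ with $g(0)=0$ that are constant for large $|x|$, left-continuous on $(0,\infty)$, and $C^3$ with bounded derivatives outside a finite symmetric set $Q\not\ni0$. For $c>0$ it contains $1_{\{|x|>c\}}$, $x^21_{\{|x|\le c\}}$ and $x^41_{\{|x|\le c\}}$. Set
$$
I_n(g)=\sum_ig(\Delta_i^nZ/u),\qquad D_n(g)=\sum_{s\le T}g(\Delta X_s/u),
$$
$$
w=(\Delta_nu^{-\beta})^{1/3},\qquad \eta_n=w+\frac{\sqrt{\Delta_n}}u+u^{\beta-\beta'}.
$$
By (4), $\eta_n\to0$. The following lemma is the main estimate of the paper.

**Lemma 3.** *For $g\in\mathcal G$ we have $\mathbb E|I_n(g)-D_n(g)|\le Ku^{-\beta}\eta_n$.*

*Proof.* *Step 1: smoothing.* Let $Q_r$ be the closed $r$-neighborhood of $Q$. By (2),
$$
F_t(\{x:x/u\in Q_{2w}\})\le K(u^{-\beta}w+u^{-\beta'})\le Ku^{-\beta}\eta_n. \tag{8}
$$
Take a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 near $Q$ and to 0 outside $Q_w$, with $|\chi^{(j)}|\le Kw^{-j}$ for $j=1,2$. Put $\phi_\pm=(1-\chi)g\pm\chi\sup|g|$. These functions are $C^2$, agree with $g$ outside $Q_w$, and satisfy
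$$
\phi_-\le g\le\phi_+,\qquad |\phi_\pm^{(j)}|\le Kw^{-j}\quad(j=0,1,2).
$$
Both $I_n$ and $D_n$ are monotone, and $\mathbb E D_n(\phi_+-\phi_-)\le Ku^{-\beta}\eta_n$ by (8). It therefore suffices to prove the estimate for $\phi=\phi_\pm$ in place of $g$.

*Step 2: a pointwise inequality.* Define
$$
\Phi(y,x)=\phi(y+x)-\phi(y)-\phi(x),\qquad \Psi(y,x)=\Phi(y,x)-\phi'(y)x1_{\{|x|\le1\}}.
$$
We claim that
$$
\Phi(y,x)^2+|\Psi(y,x)|\le K(x^2\wedge1)\Big(w+\frac{y^2\wedge1}{w^2}\Big)+K1_{Q_{2w}}(x). \tag{9}
$$
Fix $d\in(0,1]$ with $Q\cap[-3d,3d]=\emptyset$. For large $n$ we have $w\le d$, so $\phi=g$ on $[-2d,2d]$. In particular $\phi(0)=\phi'(0)=0$. There are three cases.

* If $|y|>d$, Taylor's formula and the boundedness of $\phi$ give $|\Phi|\le K(|x|\wedge1)/w$ and $|\Psi|\le K(x^2\wedge1)/w^2$.

* If $|y|\le d$ and $|x|\le d$, then
$$
\Phi=\int_0^x\big(g'(y+r)-g'(r)\big)dr,\qquad \Psi=\int_0^x(x-r)\big(g''(y+r)-g''(r)\big)dr.
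$$
Hence $\Phi^2+|\Psi|\le Kx^2|y|$, and $|y|\le w+y^2/w^2$.

* If $|y|\le d<|x|$, the left side of (9) is bounded by a constant. This suffices when $|y|>w$ or $x\in Q_{2w}$. Otherwise the segment from $x$ to $x+y$ misses $Q_w$, so $|\Phi|+|\Psi|\le K|y|\le Kw$.

This proves (9). Splitting at $|y|=d$ also gives
$$
|\phi'(y)|\le K(|y|\wedge1)+K(y^2\wedge1)/w. \tag{10}
$$

*Step 3: Itô's formula.* Let $T_n=\Delta_n[T/\Delta_n]$. For $(i-1)\Delta_n<s\le i\Delta_n$, put $Y_s=(Z_{s-}-Z_{(i-1)\Delta_n})/u$. Apply Itô's formula to $\phi$ on each sampling interval, using (6) with $v=u$, and subtract $\phi(x/u)*\mu$. This gives
$$
\begin{aligned}
I_n(\phi)-\sum_{s\le T_n}\phi(\Delta X_s/u)={}&\frac1u\int_0^{T_n}\phi'(Y_s)b_s^u\,ds+\Psi(Y,x/u)*\nu_{T_n}\\
&+\Phi(Y,x/u)*(\mu-\nu)_{T_n}.
\end{aligned} \tag{11}
$$
Since $\Delta_n\le u^2$, Lemma 2 gives $\mathbb E(Y_s^2\wedge1)\le K\Delta_nu^{-\beta}=Kw^3$.

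By (10), $\mathbb E|\phi'(Y_s)|\le Kw^{3/2}=K\sqrt{\Delta_n}\,u^{-\beta/2}$. By (7) with $q=2$, $|b^u|\le Ku^{-\beta/2}$. So the first term on the right of (11) has $L^1$ norm at most $Ku^{-\beta}\sqrt{\Delta_n}/u$.

By (7), (8) and (9),
$$
\mathbb E\int(\Phi^2+|\Psi|)(Y_s,x/u)\,F_s(dx)\le Ku^{-\beta}\eta_n.
$$
This bounds the $L^1$ norm of the second term and the variance of the third. As $u^{-\beta}\eta_n\ge1$, it also bounds the $L^1$ norm of the third. Finally, the jumps in $(T_n,T]$ contribute at most $K\Delta_nu^{-\beta}\le K$ in $L^1$. $\square$

### 4.2. Limit theorems for the jump part

Write $\Lambda(g)=\int_0^\infty g(x)\,\beta x^{-1-\beta}dx$.

**Proposition 1.** *Suppose that Assumption 1 holds.*

(i) *For $g\in\mathcal G$, $u^\beta I_n(g)\to\Lambda(g)\overline A_T$ in probability. The same holds for $g(x)=|x|^p1_{\{|x|\le1\}}$ if $1\vee\beta<p<2$ and $\rho_+\le\frac{p-1}p$.*

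(ii) *If $g\in\mathcal G$, $\Lambda(g)=0$ and $\eta_n=o(u^{\beta/2})$, then $u^{\beta/2}I_n(g)\to\mathcal N(0,\Lambda(g^2)\overline A_T)$ stably.*

*Proof.* For $g\in\mathcal G$, the signed measure $dg$ on $(0,\infty)$ has bounded support, and has density $O(r)$ near 0. Fubini's theorem and (2) give, uniformly in $(\omega,t)$,
$$
\int g(x/u)F_t(dx)=\int_0^\infty\overline F_t(ur)\,dg(r)=u^{-\beta}\Lambda(g)A_t+O(u^{-\beta'}). \tag{12}
$$
Let $g_n(x)=u^{\beta/2}g(x/u)$ and $M^n=g_n*(\mu-\nu)$. By (12) and Lemma 3,
$$
\mathbb E\big|u^{\beta/2}I_n(g)-u^{-\beta/2}\Lambda(g)\overline A_T-M_T^n\big|\le Ku^{-\beta/2}\eta_n. \tag{13}
$$
Applied to $g^2$, (12) shows that $\int g_n^2\,dF_t\to\Lambda(g^2)A_t$ uniformly. In particular $M_T^n$ is bounded in $L^2$.

(i) For $g\in\mathcal G$, multiply (13) by $u^{\beta/2}$. For the power function, note that $g_\varepsilon=g1_{\{|x|>\varepsilon\}}$ belongs to $\mathcal G$. Since $\Delta_n^{p-1}=o(u^p)$, Lemma 2 applies with $q=p$ and $v=\varepsilon u$ for large $n$. It gives $u^\beta\mathbb E I_n(g-g_\varepsilon)\le K\varepsilon^{p-\beta}$, with $K$ independent of $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$.

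(ii) By (13), it suffices to apply Lemma 1 to $M_T^n$. Since $\sup|g_n|\to0$,
$$
\psi_t^n:=\int(e^{\mathrm i\lambda g_n}-1-\mathrm i\lambda g_n)\,dF_t\to-\tfrac12\lambda^2\Lambda(g^2)A_t
$$
uniformly. So $G_n=\exp\int_0^T\psi_s^n\,ds$ has the required limit. The processes $\mathcal E_t^n=\exp(\mathrm i\lambda M_t^n-\int_0^t\psi_s^nds)$ are uniformly bounded on $[0,T]$, and Itô's formula gives
$$
\mathcal E_T^n-1=\delta_n*(\mu-\nu)_T,\qquad \delta_n(s,x)=\mathcal E_{s-}^n\big(e^{\mathrm i\lambda g_n(x)}-1\big).
$$
We have $|\delta_n|\le K|g_n|$. Thus $\delta_n$ is bounded in $L^2(\mathbb P(d\omega)\,dt\,F_t(dx))$ and tends to 0 uniformly. Testing against the dense subspace $L^1\cap L^2$ shows that $\delta_n\to0$ weakly. The stochastic integral is a linear isometry, so $\mathcal E_T^n\to1$ weakly in $L^2(\mathbb P)$. $\square$

### 4.3. The behavior of $B(q,u_n,\Delta_n)$ on the Brownian scale

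We use two decompositions $X=X'+X''$. The first is $X'=X^c$, $X''=Z$. The second, available when $\beta<1$, is
$$
X'_t=X_0+\int_0^tb'_s\,ds+X_t^c,\qquad X''_t=\sum_{s\le t}\Delta X_s, \tag{14}
$$
where $b'$ is bounded by (7). For both of them,
$$
\max_i|\Delta_i^nX'|/u\to0\quad\text{in probability}. \tag{15}
$$
Indeed, by BDG the $r$th moment of the left side is at most $K_r\Delta_n^{-1}(\sqrt{\Delta_n}/u)^r$. By (4), this tends to 0 when $r$ is large enough.

Put $A(q)=m_q\int_0^T|\sigma_s|^qds$.

**Lemma 4.** *Suppose that Assumption 1 holds.*

(i) *For $1\le q\le2$, $\Delta_n^{1-q/2}B(q,u,\Delta_n)\to A(q)$ in probability.*

(ii) *If $\beta<1$ and $q\ge1$, then with $X'$ as in (14),*
$$
B(q,u,\Delta_n)=\sum_i|\Delta_i^nX'|^q+O_P(u^{q-\beta}).
$$
*The convergence in (i) then holds whenever $u^{q-\beta}=o(\Delta_n^{q/2-1})$.*

*Proof.* Define norms by $\|x\|_q^q=\Delta_n^{1-q/2}\sum_i|x_i|^q$. Hölder's inequality gives $\|x\|_q\le K\|x\|_r$ for $q\le r$. Let
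$$
\hat x_i=\Delta_i^nX\,1_{\{|\Delta_i^nX|\le u\}},\qquad x'_i=\Delta_i^nX',\qquad y_i=\sigma_{(i-1)\Delta_n}\Delta_i^nW.
$$
The variable $\|y\|_q^q-m_q\Delta_n\sum_i|\sigma_{(i-1)\Delta_n}|^q$ is a sum of martingale differences with total variance $O(\Delta_n)$. Hence $\|y\|_q^q\to A(q)$ in probability. For $r=q\vee2$, BDG and dominated convergence give
$$
\mathbb E\|x'-y\|_r^r\le K\Delta_n^{r/2}+K\,\mathbb E\int_0^T|\sigma_s-\sigma_{\Delta_n[s/\Delta_n]}|^rds\to0.
$$
So $\|x'\|_q^q\to A(q)$ in probability for every $q\ge1$.

By (15), we may work on the event $\max_i|x'_i|\le u/2$. There
$$
|\hat x_i-x'_i|\le2\,(|\Delta_i^nX''|\wedge u). \tag{16}
$$
Indeed, if the increment is kept, the left side equals $|\Delta_i^nX''|$, which is at most $3u/2$. If it is discarded, the left side is $|x'_i|\le u/2<|\Delta_i^nX''|$.

For (i), use the first decomposition. By (16) and Lemma 2, $\|\hat x-x'\|_2^2=O_P(u^{2-\beta})$, and the triangle inequality concludes.

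For (ii), use (14). Since $|\hat x_i|$ and $|x'_i|$ are at most $u$, (16) gives
$$
\sum_i\big||\hat x_i|^q-|x'_i|^q\big|\le2q\,u^{q-1}\sum_{s\le T}(|\Delta X_s|\wedge u).
$$
By (7), the right side has expectation at most $Ku^{q-\beta}$. $\square$

### 4.4. A central limit theorem for the continuous part

On $\mathbb R^k$, define
$$
h(x)=\sum_{l=1}^k|x_l|^p-k^{1-p/2}\Big|\sum_{l=1}^kx_l\Big|^p.
$$
This function is even and homogeneous of degree $p$. Its gradient is odd and Hölder continuous of order $p-1$, so
$$
|h(x+z)-h(x)-\nabla h(x)\cdot z|\le K|z|^p. \tag{17}
$$
For a standard normal vector $\xi$ we have $\mathbb Eh(\xi)=0$, and expanding the square gives
$$
\mathbb Eh(\xi)^2=km_{2p}+k(k-1)m_p^2+k^2m_{2p}-2k^{2-p/2}m_{k,p}=k^{p-1}m_{2p}N(p,k). \tag{18}
$$
In particular $N(p,k)>0$.

Let $t_j=jk\Delta_n$. Sums over $j$ run over $0\le j<[T/(k\Delta_n)]$. With $X'$ as in (14), set
$$
\mathbf x_j=\Delta_n^{-1/2}(\Delta_{jk+l}^nX')_{1\le l\le k},\qquad \xi_j=\Delta_n^{-1/2}(\Delta_{jk+l}^nW)_{1\le l\le k}.
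$$

**Proposition 2.** *Under Assumption 2, $\sqrt{\Delta_n}\sum_jh(\mathbf x_j)\to\mathcal N(0,\Sigma)$ stably, where $\Sigma=k^{p-2}N(p,k)A(2p)$.*

*Proof.* *Step 1: freezing the volatility.* Fix $j$ and write $t=t_j$. Decompose $\mathbf x_j=\sigma_t\xi_j+\theta_j+\theta'_j$. By (5), the components corresponding to a sampling interval $J\subset(t_j,t_{j+1}]$ can be taken as
$$
\begin{aligned}
\sqrt{\Delta_n}\,\theta_{j,J}&=b'_t\Delta_n+\tilde\sigma_t\int_J(W_s-W_t)\,dW_s+\int_J(\widetilde M_{s-}-\widetilde M_t)\,dW_s,\\
\sqrt{\Delta_n}\,\theta'_{j,J}&=\int_J(b'_s-b'_t)\,ds+\int_J\Big(\int_t^s\tilde b_r\,dr+\int_t^s(\tilde\sigma_r-\tilde\sigma_t)\,dW_r\Big)dW_s.
\end{aligned}
$$
The isometry gives $\mathbb E|\theta_j|^2\le K\Delta_n$ and
$$
\mathbb E|\theta'_j|^2\le K\Delta_n^2+K\,\mathbb E\int_{t_j}^{t_{j+1}}\big((b'_s-b'_{t_j})^2+(\tilde\sigma_s-\tilde\sigma_{t_j})^2\big)ds\le K\Delta_n.
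$$
Since $b'$ and $\tilde\sigma$ are bounded and càdlàg, it also follows that $\sum_j\mathbb E|\theta'_j|^2\to0$.

Put $\ell_j=\nabla h(\sigma_{t_j}\xi_j)\cdot\theta_j$. The gradient here has bounded moments of every order. By (17) and the Cauchy–Schwarz inequality,
$$
\sqrt{\Delta_n}\sum_j\mathbb E\big|h(\mathbf x_j)-h(\sigma_{t_j}\xi_j)-\ell_j\big|\le K\Delta_n^{(p-1)/2}+K\Big(\sum_j\mathbb E|\theta'_j|^2\Big)^{1/2}\to0.
$$

We next show that the $\ell_j$ are martingale differences. Since $\widetilde M$ is orthogonal to $W$, Itô's representation gives $\mathbb E(\widetilde M_s-\widetilde M_t\mid\mathcal H_t)=0$ for $s\ge t$. Increments of $W$ are $\mathcal H_t$-measurable. Hence the Riemann sums for the last term of $\theta_{j,J}$ have zero conditional mean given $\mathcal H_t$, and so does their $L^2$ limit.

Given $\mathcal F_t$, the other two terms of $\theta_{j,J}$ are even functions of $\xi_j$, because $2(W_s-W_t)\,dW_s=d(W_s-W_t)^2-ds$. The vector $\nabla h(\sigma_t\xi_j)$ is $\mathcal H_t$-measurable and odd in $\xi_j$. Therefore $\mathbb E(\ell_j\mid\mathcal F_{t_j})=0$.

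Hölder's inequality gives $\mathbb E|\ell_j|^{3/2}\le K\Delta_n^{3/4}$. By BDG,
$$
\mathbb E\Big|\sqrt{\Delta_n}\sum_j\ell_j\Big|^{3/2}\le K\Delta_n^{3/4}\sum_j\mathbb E|\ell_j|^{3/2}\le K\sqrt{\Delta_n}.
$$
It remains to treat $\sum_j\zeta_j$, where $\zeta_j=\sqrt{\Delta_n}\,|\sigma_{t_j}|^ph(\xi_j)$.

*Step 2: the frozen sum.* Uniformly in $j$ and $\omega$,
$$
c_j:=\mathbb E(e^{\mathrm i\lambda\zeta_j}\mid\mathcal F_{t_j})=1-\tfrac12\lambda^2\Delta_n|\sigma_{t_j}|^{2p}\,\mathbb Eh(\xi)^2+O(\Delta_n^{3/2}).
$$
By (18), $G_n=\prod_jc_j$ converges boundedly to $e^{-\lambda^2\Sigma/2}$. All partial products are bounded away from 0, so $\mathcal E_n=\prod_j(e^{\mathrm i\lambda\zeta_j}/c_j)$ is uniformly bounded. Write
$$
\mathcal E_n-1=\sum_jd_j,\qquad d_j=\Big(\frac{e^{\mathrm i\lambda\zeta_j}}{c_j}-1\Big)\prod_{l<j}\frac{e^{\mathrm i\lambda\zeta_l}}{c_l}.
$$
Given $\mathcal F_{t_j}$, the variable $d_j$ is a centered even function of $\xi_j$. Also $\mathbb E|d_j|^2\le K\Delta_n$.

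By Itô's representation, $\mathcal E_n-1$ is a stochastic integral against $W$. It thus lies in the closed span of the variables $H=H'(W_{s'}-W_s)$, where $s<s'$ and $H'$ is bounded and $\mathcal F_s$-measurable. So weak convergence need only be tested against such an $H$.

If $(t_j,t_{j+1}]$ is disjoint from $(s,s']$, then $\mathbb E(d_jH)=0$ by the martingale property. If it is contained in $(s,s']$, then
$$
\mathbb E(d_jH)=\mathbb E\big(d_jH'(W_{t_{j+1}}-W_{t_j})\big)=0
$$
by parity. At most two blocks remain, and each contributes $O(\sqrt{\Delta_n})$. Hence $\mathcal E_n\to1$ weakly, and Lemma 1 applies. $\square$

### 4.5. Proof of the theorems

**Theorems 1 and 4.** On $\Omega_T^{noW}$ we have $X=Z$ on $[0,T]$ almost surely. Proposition 1(i) therefore gives
$$
u^{\beta-q}B(q,u,\Delta_n)\to\frac\beta{q-\beta}\,\overline A_T\quad\text{in probability on }\Omega_T^{noW}. \tag{19}
$$
This holds for $q=2,4$, and for $q=p$ when $p>\beta$ and $\rho_+\le\frac{p-1}p$.

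Fix $\varepsilon\in(0,1)$. By (15), with probability tending to 1, $U(u,\Delta_n)$ lies between $I_n(1_{\{|x|>1+\varepsilon\}})$ and $I_n(1_{\{|x|>1-\varepsilon\}})$. Applying Proposition 1(i) and letting $\varepsilon\to0$, we get
$$
u^\beta U(u,\Delta_n)\to\overline A_T\quad\text{in probability on }\Omega. \tag{20}
$$
Both theorems follow by taking ratios in (19), (20) and Lemma 4(i), since $A(q)>0$ on $\Omega_T^W$.

**Theorem 2.** The condition on $\rho_-$ gives $u^{p-\beta}=o(\Delta_n^{(p-1)/2})$. Apply Lemma 4(ii) at both frequencies. Fewer than $k$ increments of $X'$ lie outside the complete blocks, and each is $O_P(\sqrt{\Delta_n})$. Hence
$$
\Delta_n^{(1-p)/2}\big(B(p,u,\Delta_n)-k^{1-p/2}B(p,u,k\Delta_n)\big)=\sqrt{\Delta_n}\sum_jh(\mathbf x_j)+o_P(1).
$$
Divide by $\Delta_n^{1-p/2}B(p,u,k\Delta_n)$, which tends to $k^{p/2-1}A(p)$. By Proposition 2,
$$
\frac{S_n-k^{1-p/2}}{\sqrt{\Delta_n}}\to\mathcal N\Big(0,\;N(p,k)\frac{A(2p)}{A(p)^2}\Big)\quad\text{stably on }\Omega_T^W.
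$$
Since $u^{2p-\beta}\le u^{2p-2\beta}=o(\Delta_n^{p-1})$, Lemma 4(ii) also applies with $q=2p$. So $V_n/\Delta_n$ converges on $\Omega_T^W$ to this same positive variance, and the theorem follows.

**Theorem 5.** The hypotheses give
$$
u^{-\beta/2}\eta_n=\Big(\frac{\Delta_n}{u^{5\beta/2}}\Big)^{1/3}+\Big(\frac{\Delta_n}{u^{2+\beta}}\Big)^{1/2}+u^{\beta/2-\beta'}\to0.
$$
Work on $\Omega_T^{noW}\cap\Omega_T^{i\beta}$. Put $c=(2-\beta)/\beta$ and
$$
f(x)=cx^21_{\{|x|\le1\}}-1_{\{|x|>1\}},\qquad f_\gamma(x)=f(x/\gamma),\qquad R_n(v)=\frac{c\,B(2,v,\Delta_n)}{v^2\,U(v,\Delta_n)}.
$$
Then $S'_n=\gamma^2R_n(\gamma u)/R_n(u)$, and
$$
R_n(u)=1+\frac{I_n(f)}{U(u,\Delta_n)},\qquad R_n(\gamma u)=1+\frac{I_n(f_\gamma)}{U(\gamma u,\Delta_n)}.
$$
Since $\Lambda(f)=\Lambda(f_\gamma)=0$, Proposition 1(ii) shows that $u^{\beta/2}I_n(f)$ and $u^{\beta/2}I_n(f_\gamma)$ are tight. With (20), this yields
$$
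u^{-\beta/2}(S'_n-\gamma^2)=\frac{\gamma^2}{\overline A_T}\,u^{\beta/2}I_n(\gamma^\beta f_\gamma-f)+o_P(1).
$$

Let $\kappa=\Lambda(f^2)=1+c^2\beta/(4-\beta)$. By scaling, $\Lambda(f_\gamma^2)=\gamma^{-\beta}\kappa$. Integrating over $(0,1]$, $(1,\gamma]$ and $(\gamma,\infty)$ in turn,
$$
\Lambda(ff_\gamma)=\gamma^{-2}(\kappa-1)-\gamma^{-2}(\gamma^{2-\beta}-1)+\gamma^{-\beta}=\gamma^{-2}\kappa.
$$
Proposition 1(ii) now gives $u^{-\beta/2}(S'_n-\gamma^2)\to\mathcal N(0,\kappa\Sigma')$ stably on our set, where
$$
\Sigma'=\frac{\gamma^4}{\overline A_T}\,\big(1+\gamma^\beta-2\gamma^{\beta-2}\big)>0.
$$
By (19) and (20), $v^{-\beta}\Gamma_n(v)\to\kappa/\overline A_T$ for $v=u$ and $v=\gamma u$. Hence $u^{-\beta}V'_n\to\kappa\Sigma'$, and the theorem follows.

**Theorems 3 and 6.** The levels follow from Theorems 2 and 5, by taking $H=1_E$ in the definition of stable convergence.

On the first alternative, $S_n\to1<k^{1-p/2}$. Since $B(2p,u,\Delta_n)\le u^pB(p,u,\Delta_n)$, (19) gives $V_n=O_P(u^\beta)$.

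On the second alternative, $S'_n\to\gamma^\beta<\gamma^2$. For $v=u$ and $v=\gamma u$ we have $B(4,v,\Delta_n)\le v^2B(2,v,\Delta_n)$ and $B(2,v,\Delta_n)\to A(2)>0$. With (20), this gives $v^{-\beta}\Gamma_n(v)\to1/\overline A_T$, and so $u^{-\beta}V'_n\to\Sigma'>0$.

In both cases the critical value converges to the null limit, while the statistic converges to a strictly smaller number. The asymptotic power is therefore 1. $\square$
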